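# The Limits of Quantisation Using Inverse Multi-Quadric Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teymur, Gorham, Riabiz and Oates (2021) quantise a distribution by choosing $m$ points from $n$ sampled candidates. Up to logarithms, they guarantee a maximum mean discrepancy of order $N^{-1/2}$, where $N=\min(m,n)$. We determine the best error that any selection rule can achieve with the inverse multi-quadric kernel of length-scale $\ell$. It is
$$N^{-1}\exp\Big\{-\Big(\frac{\ell\log 2}{\pi}+o(1)\Big)G_N\Big\},$$
where $G_N\asymp\sqrt{\log N}$ is the smallest norm of the score on the contour where the target density equals $1/N$. The result holds in every fixed dimension, for distantly dissipative targets whose log-density has bounded Hessian, and for independent or Markov chain candidates. It extends to kernel Stein discrepancy when the log-density is analytic in a sufficiently wide tube. We also exhibit a sampling distribution from which polylogarithmically many candidates suffice to attain the optimal rate in $m$.

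## 1 Introduction

The subject of this paper is the accuracy with which a distribution $\mu$ on $\mathbb R^d$ can be represented by $m$ equally weighted points. In Bayesian computation these points are usually selected from $n$ candidates, such as the states of a Markov chain, and accuracy is often measured by *maximum mean discrepancy* (MMD) or *kernel Stein discrepancy* (KSD). Building on Riabiz et al. (2022), Teymur et al. (2021) analysed myopic, non-myopic and non-sequential selection. Their bounds on the root mean square error are, at best, of order $n^{-1/2}+m^{-1/2}$ up to logarithms. We ask how far such bounds can be improved.

Several improvements are known. Pronzato (2021) removed a logarithm by using unequal weights. For smooth kernels and light-tailed targets, Xu et al. (2022) proved that error $m^{-1}\mathrm{polylog}(m)$ is possible. Kernel thinning (Dwivedi and Mackey, 2021, 2022) and its Stein version (Li et al., 2024) attain this order using about $m^2$ candidates. Convex reweighting of candidates was studied by Liu and Lee (2017), Hayakawa et al. (2022) and Li et al. (2024), and can have error $o(n^{-1/2})$.

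Less is known about lower bounds. Those of Phillips and Tai (2020) use a target that changes with $m$, and the sharp rates of Colasanto et al. (2026) concern power kernels. We know of no sharp rate, in $m$ or in $n$, for a fixed smooth target and the inverse multi-quadric (IMQ) kernel, which is the standard choice for KSD and the one Teymur et al. use for thinning.

The closest precedents for our argument come from approximation theory. Bernstein (1937) ruled out equal-weight quadratures by showing that the outermost node must be both far out and light. Polyanskiy and Wu (2020) used complex analysis to study compactly supported approximations of a Gaussian, and found that truncation need not be optimal.

Our contributions are these:

- We prove lower bounds for every equally weighted point set and for every convex reweighting of sampled candidates. They apply to all the algorithms of Teymur et al.
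- We show that their non-sequential algorithm matches these bounds, including the constant in the second-order term. Its error is $o(1/m)$, and $m$ candidates suffice.
- We address their question about the best distribution from which to draw candidates. A uniform distribution on a suitable region needs only $\mathrm{polylog}(m)$ of them.

Section 2 recalls the two discrepancies and Section 3 formulates the problem. The results are stated in Section 4 and discussed in Section 5. All proofs are in the supplement.

## 2 Background

Throughout, $k$ is the IMQ kernel
$$k(x,y)=(1+\ell^{-2}\|x-y\|^2)^{-\beta},\qquad \ell>0,\quad 0<\beta<1,$$
and $\mathcal H$ is its reproducing kernel Hilbert space. Teymur et al. take $\beta=1/2$. The target $\mu$ has density $p=e^{-U}$.

### 2.1 Maximum Mean Discrepancy

The MMD of a distribution $\nu$ is its worst-case integration error over the unit ball of $\mathcal H$:
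$$\mathrm{MMD}(\nu)=\sup_{\|f\|_{\mathcal H}\le1}\Big|\int f\,d\nu-\int f\,d\mu\Big|.$$

### 2.2 Kernel Stein Discrepancy

For a vector field $g\in\mathcal H^d$, let
$$\mathcal Ag=\nabla\cdot g-g\cdot\nabla U=e^{U}\,\nabla\cdot(e^{-U}g).$$
For the targets considered below, $\int\mathcal Ag\,d\mu=0$. The KSD is
$$\mathrm{KSD}(\nu)=\sup_{\|g\|_{\mathcal H^d}\le1}\Big|\int\mathcal Ag\,d\nu\Big|.$$
The target is *distantly dissipative* if, for some $c>0$,
$$(\nabla U(x)-\nabla U(y))\cdot(x-y)\ge c\|x-y\|^2$$
whenever $\|x-y\|$ is sufficiently large. If in addition $\nabla U$ is Lipschitz, then $\mathrm{KSD}(\nu_j)\to0$ implies that $\nu_j$ converges weakly to $\mu$ (Gorham and Mackey, 2017, Thm. 8).

## 3 Methods

Let $D$ denote either MMD or KSD, and let $x_1,\dots,x_n$ be the candidates.

### 3.1 Selection from a Candidate Set

With $m$ denoting the total number of selected points, define
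$$e_{m,n}=\min_{\pi\in\{1,\dots,n\}^m}D\Big(\frac1m\sum_{i=1}^m\delta(x_{\pi(i)})\Big).$$
As in Teymur et al., a candidate may be selected repeatedly. The quantity $e_{m,n}$ is exactly the error of their non-sequential algorithm, and it is a lower bound for the error of any other selection rule.

### 3.2 Two Relaxations

One may free the locations or free the weights:
$$e_m=\inf_{y_1,\dots,y_m\in\mathbb R^d}D\Big(\frac1m\sum_{i=1}^m\delta(y_i)\Big),\qquad \Phi_n=\min_{w_i\ge0,\ \sum w_i=1}D\Big(\sum_{i=1}^nw_i\delta(x_i)\Big).$$
The square of $\Phi_n$ is the first term in Theorem 1 of Teymur et al. Clearly $e_{m,n}\ge\max(e_m,\Phi_n)$.

Informally, both relaxations meet the same obstacle. Beyond the contour $p=1/n$ there are almost no candidates, and beyond the contour $p=1/m$ an atom of mass $1/m$ is too heavy. The tail of $\mu$ must therefore be imitated by points inside the contour. Our proofs determine how well this can be done.

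## 4 Theoretical Assessment

The following assumptions are in force from now on.

**Standing Assumption 1.** The target is distantly dissipative, $U$ is twice continuously differentiable, and $\|\nabla^2U\|\le L$ for some $L\ge2$. When $D$ is KSD, we also assume that for some $h_0>\ell/2$ the function $U$ extends holomorphically, with bounded second derivatives, to the tube $T_{h_0}$, where
$$T_h=\{z\in\mathbb C^d:\|\mathrm{Im}\,z\|<h\}.$$

For MMD this includes Gaussian mixtures with a common covariance. For KSD it includes all nondegenerate Gaussians, and logistic regression posteriors with a Gaussian prior and covariates of norm less than $2\pi/\ell$.

**Standing Assumption 2.** Except in Theorem 3, the candidates are either independent draws from $\mu$, or a $\mu$-invariant Markov chain with a fixed initial state and
$$\|\mathrm P^t(x,\cdot)-\mu\|_{\mathrm{TV}}\le V(x)\rho^t,$$
where $\rho<1$ and $V$ is finite and $\mu$-integrable.

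This covers the $V$-uniformly ergodic chains of Teymur et al., without requiring reversibility. Define
$$\kappa=\frac{\ell\log2}{\pi},\qquad G(u)=\min_{U(x)=u}\|\nabla U(x)\|,\qquad r(N)=\frac1N\,e^{-\kappa G(\log N)}.$$
Under Standing Assumption 1, $G(u)\asymp\sqrt u$. We begin with the lower bounds.

**Theorem 1.** *Let $\varepsilon>0$. For all sufficiently large $m$,*
$$e_m\ge r(m)\,e^{-\varepsilon\sqrt{\log m}}.$$
*Moreover, with probability tending to one as $n\to\infty$,*
$$\Phi_n\ge r(n)\,e^{-\varepsilon\sqrt{\log n}}.$$

See Appendix A.2 for the proof. The next result shows that imposing both constraints at once costs nothing further.

**Theorem 2.** *Let $\varepsilon>0$. Whenever $N=\min(m,n)$ is sufficiently large,*
$$\mathbb E[e_{m,n}^2]^{1/2}\le r(N)\,e^{\varepsilon\sqrt{\log N}}.$$

See Appendix A.3 for the proof. Together, the two theorems give
$$\boxed{\ \mathbb E[e_{m,n}^2]^{1/2}=N^{-1}\exp\{-(\kappa+o(1))\,G(\log N)\}.\ }$$
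The same formula holds for $e_m$ with $N=m$, and for $\mathbb E[\Phi_n^2]^{1/2}$ with $N=n$. For a Gaussian whose covariance has largest eigenvalue $\sigma^2$, it reads
$$N^{-1}\,2^{-(1+o(1))\frac{\ell}{\pi\sigma}\sqrt{2\log N}}.$$

**Remark 1.** The optimal rate separates sequential from non-sequential selection. Suppose an algorithm adds $s$ points per iteration and has empirical distribution $\nu_i$ after $i$ iterations. Then $i\nu_i-(i-1)\nu_{i-1}$ is an equally weighted $s$-point distribution, so the triangle inequality gives
$$\max\{D(\nu_{i-1}),D(\nu_i)\}\ge e_s/(2i).$$
Here $e_s>0$, by Theorem 1 and the inequality $e_s\ge e_{js}$ for $j\in\mathbb N$. Thus no algorithm with fixed $s$ has error $o(1/m)$, whereas the non-sequential algorithm does when $n\ge m$.

By Theorem 1, candidates drawn from $\mu$ must number at least $m^{1-o(1)}$ if the optimal rate in $m$ is to be reached. A different sampling distribution is far more economical.

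**Theorem 3.** *There is a constant $C_0$, depending only on $\mu$, with the following property. Draw $n\ge(\log m)^{C_0}$ candidates independently and uniformly from*
$$\{x:U(x)\le\log m-(\log m)^{1/4}\}.$$
*Then, for every $\varepsilon>0$ and all sufficiently large $m$,*
$$\mathbb E[e_{m,n}^2]^{1/2}\le r(m)\,e^{\varepsilon\sqrt{\log m}}.$$

This is also proved in Appendix A.3. By Theorem 1, no sampling distribution and no number of candidates gives a better rate.

**Remark 2.** Teymur et al. (Sec. 4.1) expect the equal-weight error to be a fairly tight bound on the error of Bayesian cubature. For the IMQ kernel, the minima of these two quantities are far apart. Theorem 3 yields weighted $n$-point rules with error at most $\exp(-n^c)$ for some $c>0$, while every equally weighted $n$-point rule has error at least $n^{-1-o(1)}$.

## 5 Discussion

For the IMQ kernel, the exponent $1/2$ in the bounds of Teymur et al. can be doubled in both $m$ and $n$, and cannot be increased further. The remaining gain is set by the length-scale and by the flattest part of the contour $p=1/N$. Its constant $\kappa$ depends on neither $d$ nor $\beta$.

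The results are asymptotic, and the error terms conceal powers of $\log N$ that depend on $d$. They concern the exact solution of the selection problem, and we do not claim a polynomial-time algorithm. Questions left open include (i) the rate for KSD when $U$ is not analytic in a tube of radius greater than $\ell/2$, and (ii) the rate for targets with heavier tails.

# Supplementary Material

## A Proof of Theoretical Results

Positive constants $c,C$ may change from line to line. They may depend on $\mu$, $k$, the Markov chain and the fixed auxiliary parameters $\epsilon,h,K$, but never on $m$, $n$, $u$, $\gamma$ or $\nu$. We write
$$\Omega_u=\{U\le u\},\qquad \kappa_h=\frac{2h\log2}{\pi},$$
so that $\kappa=\kappa_{\ell/2}$.

### A.1 Preliminaries

Outside a fixed ball, the radial derivative of $U$ is at least $c\|x\|$, and $\|\nabla U(x)\|\le C\|x\|$. Hence $U(x)\asymp\|x\|^2\asymp\|\nabla U(x)\|^2$ for large $x$, and
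$$U(tx)\le U(x)-c(1-t)\|x\|^2+C\qquad(0\le t\le1).\tag{1}$$
For large $u$, the set $\Omega_u$ is star-shaped about the origin, and each ray meets $\{U=u\}$ exactly once. Points on one ray at levels $u\le u'$ are at most $C(u'-u)/\sqrt u$ apart. Since $\nabla U$ is Lipschitz,
$$|G(u')-G(u)|\le C(u'-u)/\sqrt u.\tag{2}$$
Since $\mathrm{vol}(\Omega_u)\le Cu^{d/2}$, summing over unit ranges of $U$ gives
$$\int_{\Omega_u^c}(1+\|x\|)\,d\mu\le Cu^{(d+1)/2}e^{-u}.\tag{3}$$

**Lemma 1.**

*(a) Every $f\in\mathcal H$ extends holomorphically to $T_{\ell/2}$. For $h<\ell/2$, we have $|f|+\|\nabla f\|\le C\|f\|_{\mathcal H}$ on the closure of $T_h$.*

*(b) Let $h>\ell/2$. Suppose $f$ is real on $\mathbb R^d$, holomorphic on $T_h$, and satisfies $|f(x+iy)|\le Me^{-\|x-x_0\|^2}$ there for some $x_0\in\mathbb R^d$. Then $\|f\|_{\mathcal H}\le CM$.*

*Proof.* Writing $k$ as a gamma mixture of Gaussian kernels shows that its spectral density is
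$$S(\omega)=c\int_0^\infty t^{\beta-1-d/2}\exp\Big(-t-\frac{\ell^2\|\omega\|^2}{4t}\Big)dt.$$
This function is positive, integrable and radially decreasing. By Laplace's method, $\log S(\omega)=-(\ell+o(1))\|\omega\|$ as $\|\omega\|\to\infty$. The space $\mathcal H$ consists of the real functions $f(x)=\int e^{i\omega\cdot x}\hat f(\omega)\,d\omega$ with $\|f\|_{\mathcal H}^2=\int|\hat f|^2/S<\infty$.

Part (a) follows from the Cauchy–Schwarz inequality. For (b), shifting the contour in the Fourier transform gives $|\hat f(\omega)|\le CMe^{-h\|\omega\|}$. $\square$

### A.2 Proof of Theorem 1

We first construct a function of one variable, using an Airy-type integral.

**Lemma 2.** *Fix $h,\epsilon>0$. For all large $\gamma$ there is a function $W$, holomorphic on $|\mathrm{Im}\,t|<h$ and real on $\mathbb R$, such that*

1. *$|W(t)|\le Ce^{C|t|}$ for real $t$;*
2. *$W(t)\ge\gamma^{-4}$ for real $t$ with $|t|\le\gamma^{-5}$;*
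3. *$|W(t)|^2\le\exp\{(\kappa_h+\epsilon)\gamma-\gamma\,\mathrm{Re}\,t\}$ throughout the strip.*

*Proof.* Let $\Psi(\zeta)=\int_0^\zeta\log\cosh t\,dt$ on $|\mathrm{Im}\,\zeta|<\pi/2$. For real $a$ and $0<v<\pi/2$,
$$\mathrm{Im}\,\Psi(a+iv)=-I_v+Q_v(a),$$
where
$$I_v=-\int_0^v\log\cos t\,dt,\qquad Q_v(a)=\int_0^{|a|}\arctan(\tanh t\,\tan v)\,dt.$$
Concavity of $\arctan$ on $[0,\infty)$ gives $Q_v(a)\ge v\log\cosh a$. For large $\lambda$, the integral
$$w(z)=\int_{\mathrm{Im}\,\zeta=v}\exp\{i\lambda(\zeta z+\Psi(\zeta))\}\,d\zeta$$
therefore converges for $|\mathrm{Im}\,z|<v$. By Cauchy's theorem it does not depend on $v$, so it defines a holomorphic function on $|\mathrm{Im}\,z|<\pi/2$. The symmetry $\zeta\mapsto-\bar\zeta$ shows that $w$ is real on $\mathbb R$. Taking absolute values,
$$|w(z)|\le e^{\lambda I_v-\lambda v\,\mathrm{Re}\,z}\int_{\mathbb R}e^{-\lambda a\,\mathrm{Im}\,z-\lambda Q_v(a)}\,da.\tag{4}$$
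As $v\uparrow\pi/2$, we have $I_v\to\frac\pi2\log2$ and $Q_v(a)\uparrow\frac\pi2|a|$. Dominated convergence gives
$$|w(z)|\le\frac{2}{\lambda(\pi/2-|\mathrm{Im}\,z|)}\exp\Big\{\frac{\pi\lambda}2(\log2-\mathrm{Re}\,z)\Big\}.\tag{5}$$

Now let $z$ be real. Since $I_v\le v^3$ for $v\le1$, (4) gives
$$|w(z)|\le Ce^{-\lambda vz}\qquad(\lambda^{-1}\le v\le3\lambda^{-1/2}).\tag{6}$$
Differentiating under the integral with $v=1/\lambda$ likewise gives $|w'(z)|\le C\lambda e^{-z}$.

Applying (6) with $v=\lambda^{-1/2}$ and $v=3\lambda^{-1/2}$ shows that $|w(z)|e^{2\sqrt\lambda z}\le Ce^{-\sqrt\lambda|z|}$. Fourier inversion, with $v=2\lambda^{-1/2}$, then yields
$$\int_{\mathbb R}w(z)e^{2\sqrt\lambda z}\,dz=\frac{2\pi}\lambda e^{\lambda I_v}\ge\frac{2\pi}\lambda.$$
The region $|z|>\lambda^{-1/2}\log\lambda$ contributes $O(\lambda^{-3/2})$. Hence some real $z_0$ with $|z_0|\le\lambda^{-1/2}\log\lambda$ satisfies $w(z_0)\ge\lambda^{-3}$.

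Choose $h'>h$ with $\kappa_{h'}<\kappa_h+\epsilon$, and set
$$\lambda=\frac{2h'\gamma}{\pi^2},\qquad W(t)=w\Big(z_0+\frac{\pi t}{2h'}\Big).$$
Property 1 follows from (6) with $v=1/\lambda$. Property 2 follows from the bounds on $w(z_0)$ and $w'$. Property 3 follows from (5), because $\pi\lambda\log2=\kappa_{h'}\gamma$ and $z_0\to0$. $\square$

The next lemma shows that the discrepancy detects both a heavy atom in the tail and the absence of atoms there. This is the analogue of Bernstein's dichotomy.

**Lemma 3.** *Fix $0<\epsilon<1/(2L)$. Let $\|x_*\|$ be sufficiently large, put $\gamma=\|\nabla U(x_*)\|$, and let $\nu$ be a finitely supported distribution.*

*(a) If $\nu(\{x_*\})\ge e^{-U(x_*)+\epsilon\gamma}$, then $D(\nu)\ge\nu(\{x_*\})\,e^{-(\kappa+6\epsilon)\gamma}$.*

*(b) If $\nu$ has no atom $x$ with both $\|x-x_*\|\le\epsilon\gamma$ and $U(x)>U(x_*)$, then $D(\nu)\ge e^{-U(x_*)-(\kappa+6\epsilon)\gamma}$.*

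*Proof.* Choose $h>\ell/2$ with $\kappa_h\le\kappa+\epsilon$, and with $h<h_0$ in the KSD case. Let $W$ be given by Lemma 2, and let $K\ge2L+4$ be a large constant. We fix $K$ before letting $\|x_*\|$ grow.

**Test Functions:** Put $\theta=\nabla U(x_*)/\gamma$ and $b(x)=\theta\cdot x-L\|x\|^2/(2\gamma)$. Define
$$F_0(x)=W(\theta\cdot x)^2e^{-K\|x\|^2},$$
$$F_1(x)=b(x)\,W(\theta\cdot x-2\epsilon)^2\exp\{\gamma^{1/3}(\theta\cdot x-2\epsilon)-K\|x\|^2\}.$$
By Lemma 2,
$$0\le F_0(x)\le Ce^{-K\|x\|^2/2},\qquad F_0(0)\ge\gamma^{-8}.\tag{7}$$
Where $b(x)<0$, we have $\gamma^{1/3}\theta\cdot x\le\|x\|^2$. Near $2\epsilon\theta$, we have $b\ge\epsilon$. Consequently,
$$F_1(x)\ge-Ce^{-2\epsilon\gamma^{1/3}}e^{-K\|x\|^2/2}\ \text{ for all }x,\qquad F_1(x)\ge c\gamma^{-8}\ \text{ if }\|x-2\epsilon\theta\|\le\gamma^{-5}.\tag{8}$$
Taylor's theorem gives $U(x_*+x)\ge U(x_*)+\gamma b(x)$, so
$$F_1(x)\le0\quad\text{whenever }U(x_*+x)\le U(x_*).\tag{9}$$

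Let $F$ be either $F_0$ or $F_1$. It extends holomorphically to $T_h$ on replacing $\|x\|^2$ by $\sum_jz_j^2$. Property 3 of Lemma 2 gives, for large $\gamma$,
$$|F(x+iy)|\le\exp\{(\kappa+5\epsilon)\gamma-\nabla U(x_*)\cdot x-K\|x\|^2/2\}.\tag{10}$$
Here we used $\gamma^{1/3}\|x\|-K\|x\|^2/4\le\gamma^{2/3}/K$.

For KSD let $\Lambda=U$. For MMD let $\Lambda$ be the first-order Taylor polynomial of $U$ at $x_*$. Set
$$f(x)=e^{\Lambda(x)}F(x-x_*),\qquad M=\exp\{U(x_*)+(\kappa+5\epsilon)\gamma\}.$$
In both cases $\mathrm{Re}\,\Lambda(x+iy)\le\Lambda(x)+C$ on $T_h$, because the first-order term in $y$ is imaginary. Thus (10) implies
$$|f(x_*+x+iy)|\le CMe^{-K\|x\|^2/4}.\tag{11}$$

**Comparison with the Discrepancy:** We may assume that $D(\nu)$ is below any fixed positive constant, since otherwise both conclusions are immediate. We claim that
$$\Big|\int f\,d\nu-\int F(x)\chi(x)\,dx\Big|\le C\gamma M\,D(\nu)\tag{12}$$
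for a function $\chi$ satisfying $0\le\chi(x)\le Ce^{C\|x\|^2}$ everywhere and $\chi\ge c$ on the unit ball. The constants in these bounds on $\chi$ do not depend on $K$.

For MMD, take $\chi(x)=e^{(\Lambda-U)(x_*+x)}$. Then $\int F\chi=\int f\,d\mu$, and (12) follows from (11) and Lemma 1(b).

For KSD, let $\|y_0\|\le2$ and $y_t=(1-t)y_0+tx_*$. The field
$$g(x)=-(x_*-y_0)\int_0^1e^{U(x)}F(x-y_t)\,dt$$
satisfies $\mathcal Ag(x)=f(x)-e^{U(x)}F(x-y_0)$. By (10), Taylor's theorem at $y_t$, and the inequality
$$(\nabla U(y_t)-\nabla U(x_*))\cdot x\le L^2\|y_t-x_*\|^2/K+K\|x\|^2/4,$$
we have on $T_h$
$$\big|e^{U(y_t+x+iy)}F(x+iy)\big|\le C\exp\big\{U(y_t)+L^2\|y_t-x_*\|^2/K+(\kappa+5\epsilon)\gamma-\|x\|^2\big\}.$$
Since $\|y_t-tx_*\|\le2(1-t)$ and $\nabla U$ grows linearly, (1) gives $U(y_t)\le U(x_*)-c(1-t)\|x_*\|^2+C$. Also $\|y_t-x_*\|^2\le4(1-t)\|x_*\|^2$. For large $K$, the last display is therefore at most $CMe^{-\|x\|^2}$.

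Lemma 1(b) now gives $\|g\|_{\mathcal H^d}\le C\gamma M$, so $|\int\mathcal Ag\,d\nu|\le C\gamma MD(\nu)$. Averaging over $y_0$ in the ball $B_2$ of radius 2 proves (12), with
$$\chi(x)=\frac1{\mathrm{vol}(B_2)}\int_{\|y-x\|\le2}e^{U(y)}\,d\nu(y).$$
The upper bound on $\chi$ follows from the quadratic growth of $U$. By the theorem of Gorham and Mackey quoted in Section 2.2, sufficiently small KSD forces $\nu$ to give the open unit ball at least half its $\mu$-mass. This gives the lower bound on $\chi$.

**The Two Cases:** Take $K$ large enough that $\int e^{-K\|x\|^2/2}\chi(x)\,dx\le C$.

For (a), use $F=F_0$. By (7), $\int F\chi\le C$, whereas
$$\int f\,d\nu\ge\nu(\{x_*\})e^{U(x_*)}\gamma^{-8}\ge e^{\epsilon\gamma}\gamma^{-8}.$$
So (12) gives $D(\nu)\ge c\gamma^{-9}\nu(\{x_*\})e^{U(x_*)}/M$, which proves (a).

For (b), use $F=F_1$. By (8), $\int F\chi\ge\gamma^{-C}$. By (9), (11) and the hypothesis,
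$$\int f\,d\nu\le CMe^{-K\epsilon^2\gamma^2/4}.$$
Since $\log M\le C\gamma^2$ with $C$ independent of $K$, this is at most $e^{-\gamma}$ when $K$ is large enough. So (12) gives $D(\nu)\ge\gamma^{-C}/M$, which proves (b). $\square$

**Overall Bound:** Let $N$ be $m$ or $n$. Choose $C_1$, depending only on $\mu$, so that $4G(v)\le C_1\sqrt v$ for large $v$, and put
$$u=\log N+C_1\epsilon\sqrt{\log N}.$$
By (2), $G(u)=G(\log N)+O(1)$. Choose $x_*$ with $U(x_*)=u$ and $\|\nabla U(x_*)\|=G(u)$.

First let $N=m$, and let $\nu$ be an equally weighted $m$-point distribution. If Lemma 3(b) applies at $x_*$, then
$$D(\nu)\ge e^{-u-(\kappa+6\epsilon)G(u)}.\tag{13}$$
Otherwise $\nu$ has an atom $x$ with $U(x)>u$ and $\|x-x_*\|\le\epsilon G(u)$. Then $\|\nabla U(x)\|$ lies between $(1-L\epsilon)G(u)$ and $(1+L\epsilon)G(u)$. The atom has mass at least $1/m\ge e^{-U(x)+\epsilon\|\nabla U(x)\|}$, so Lemma 3(a), applied at $x$, gives
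$$D(\nu)\ge m^{-1}e^{-(\kappa+6\epsilon)(1+L\epsilon)G(u)}.$$
As $\epsilon$ is arbitrary, the bound on $e_m$ follows.

Now let $N=n$. By Standing Assumption 2,
$$\sum_{i=1}^n\mathbb P(x_i\notin\Omega_u)\le n\mu(\Omega_u^c)+\sum_{i\ge1}\min\{C\rho^i,\mathbb P(x_i\notin\Omega_u)\},$$
where the last sum is absent for independent draws. The first term on the right tends to zero by (3), and the second by dominated convergence. When all candidates lie in $\Omega_u$, Lemma 3(b) gives (13) simultaneously for every distribution supported on them. This proves the bound on $\Phi_n$. $\square$

### A.3 Proof of Theorems 2 and 3

We first replace $\mu$ by a density on $\Omega=\Omega_u$, and then replace that density by a multiset of candidates. Throughout, $u$ is large, $R=\sqrt u$ and $\eta=e^{-R^3}$.

Fix $0<\epsilon<\kappa/3$, and fix $h<\ell/2$ with $\kappa_h\ge\kappa-\epsilon$. Let $\mathcal F$ be the space of functions that are real on $\mathbb R^d$, holomorphic on $T_{\ell/2}$, and satisfy
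$$\|f\|_*=\sup_{\|\mathrm{Im}\,z\|\le h}\frac{|f(z)|}{1+\|z\|}<\infty.$$
For either discrepancy, Lemma 1(a) and Standing Assumption 1 give
$$D(\nu)\le C\sup_{\|f\|_*\le1}\Big|\int f\,d\nu-\int f\,d\mu\Big|.\tag{14}$$

**Polynomial Estimates:** Let $\mathcal P$ be the real polynomials of degree at most $R^5$. Every $f$ with $\|f\|_*\le1$ is uniformly within $\eta$ of some $P\in\mathcal P$ on $\Omega$. Indeed, $\Omega$ lies in a cube of side $CR$, and on that cube Cauchy's estimate bounds the tensor Chebyshev coefficient of multi-index $\alpha$ by $CR(1+c/R)^{-|\alpha|}$.

Every $x\in\Omega$ belongs to a closed ball $B_x\subset\Omega$ of radius $1/R$. If $\|\nabla U(x)\|\ge L$, take the centre to be $x-\nabla U(x)/(R\|\nabla U(x)\|)$; Taylor's theorem gives $U\le U(x)$ on this ball. Otherwise $x$ lies in a fixed bounded set and can itself be the centre. On $B_x$ the density $p$ varies by at most a constant factor.

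Kellogg (1928) proved that a polynomial of degree $j$, bounded by 1 on the unit ball, has gradient of norm at most $j^2$ there. Hence, for $P\in\mathcal P$,
$$\sup_{B_x}\|\nabla P\|\le R^{11}\sup_{B_x}|P|,\qquad \sup_{B_x}|P|\le R^C\int_{B_x}|P|.\tag{15}$$
The second inequality holds because, by the first, $|P|$ is at least half its maximum on a sub-ball of radius $R^{-11}/4$. Polynomial approximation then gives
$$\sup_\Omega|f|p\le R^C\Big(\int_\Omega|f|\,d\mu+\eta\Big)\qquad(\|f\|_*\le1).\tag{16}$$

**Lemma 4.** *Put $E=\exp\{-u-(\kappa-3\epsilon)G(u)\}$. There is a probability density $q$ on $\Omega$, with $p/2\le q\le2p$ there, such that*
$$\Big|\int_\Omega fq-\int f\,d\mu\Big|\le R^CE\,\|f\|_*\qquad(f\in\mathcal F).$$

*Proof.* The argument is a weighted form of the two-constants theorem, followed by duality.

**A Harmonic Majorant:** On the strip $|\mathrm{Im}\,z|\le h$, define
$$H(z)=\kappa_h-\frac2\pi\int_0^\infty\mathrm{Re}\arcsin\big(e^{-\pi(z+t)/(2h)}\big)\,dt.$$
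The function $\mathrm{Re}\arcsin\zeta$ is bounded and continuous on the closed right half-plane, and is $O(|\zeta|)$ at zero. It is harmonic off $[1,\infty)$, equals $\pi/2$ on $[1,\infty)$, and vanishes on the imaginary axis. Also $\int_0^1t^{-1}\arcsin t\,dt=\frac\pi2\log2$, so $H(0)=0$.

It follows that $H$ is continuous on the closed strip, harmonic in the open strip off $(-\infty,0]$, and at least $-C(1+|z|)$. Moreover,
$$H(z)=\kappa_h\ \text{ if }|\mathrm{Im}\,z|=h,\qquad H(z)=z\ \text{ if }z\le0,\qquad H(z)<z\ \text{ if }z>0.$$

**Bounding the Tail:** Let $\|f\|_*\le1$ and $A=\sup_{\mathbb R^d}|f|p<\infty$. For $x\notin\Omega$, put $\gamma=\|\nabla U(x)\|$ and $\theta=\nabla U(x)/\gamma$, and consider
$$\varphi(z)=f(x+(z-\epsilon)\theta)\,e^{-L(z-\epsilon)^2}.$$
On the closed strip, $|\varphi(z)|\le C\gamma e^{-(\mathrm{Re}\,z)^2}$. For real $z$, Taylor's theorem gives $|\varphi(z)|\le Ae^{U(x)+\gamma(z-\epsilon)}$.

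The function $\log|\varphi|-\gamma H$ is subharmonic on the slit strip and tends to $-\infty$ at infinity. By the maximum principle,
$$|\varphi(z)|\le e^{\gamma H(z)}\max\{Ae^{U(x)-\epsilon\gamma},\,C\gamma e^{-\kappa_h\gamma}\}.$$
Evaluating at $z=\epsilon$ and using $H(\epsilon)<\epsilon$, we obtain
$$|f(x)|p(x)\le Ae^{-c\gamma}+e^{-U(x)-(\kappa-3\epsilon)\gamma}\le Ae^{-cR}+E.\tag{17}$$
For the last step, $\gamma\ge G(U(x))$, and $v+(\kappa-3\epsilon)G(v)$ is increasing for large $v$ by (2).

In particular, $A\le2\sup_\Omega|f|p+2E$. Integrate (17) over $\Omega_{2u}\setminus\Omega$, use (16) to bound $A$, and use (3) outside $\Omega_{2u}$. Since $R^Ce^{-cR}\to0$, homogeneity gives, for all $f\in\mathcal F$,
$$\int_{\Omega^c}|f|\,d\mu\le\frac14\int_\Omega|f|\,d\mu+R^CE\,\|f\|_*.\tag{18}$$

**Duality:** Embed $\mathcal F$ diagonally in $L^1(\Omega,\mu)\times\mathcal F$, with norm $\frac14\|f_1\|_{L^1}+R^CE\|f_2\|_*$. By (18) and the Hahn–Banach theorem, the functional $f\mapsto\int_{\Omega^c}f\,d\mu$ extends to the product with norm at most one. Its first component is represented by a function $\psi$ with $|\psi|\le1/4$. Therefore
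$$\Big|\int f\,d\mu-\int_\Omega f(1+\psi)\,d\mu\Big|\le R^CE\,\|f\|_*.$$
Taking $f=1$ shows that $(1+\psi)p$ has mass $1+O(R^CE)$ on $\Omega$. Normalising it gives $q$. $\square$

For a finite signed measure $\xi$ on $\Omega$, write
$$\|\xi\|_{\mathcal P}=\sup\Big\{\Big|\int P\,d\xi\Big|:P\in\mathcal P,\ \sup_\Omega|P|\le1\Big\}.$$
The next lemma is a random subset-sum statement in the spirit of Lueker (1998). Its first step adapts the maximal dissociated set argument of additive combinatorics (see Tao and Vu, 2006).

**Lemma 5.** *There is a constant $C_2$, depending only on $\mu$, such that the following holds for large $u$. Let $q$ be a probability density on $\Omega$ with $p/2\le q\le2p$, and let $m\ge e^{u+\sqrt R}$ be an integer. Let $Y_1,\dots,Y_J$ be independent and uniform on $\Omega$, where $J=\lceil R^{C_2}\rceil$. With probability at least $1/2$, there are integers $a_j\ge0$ with $\sum_ja_j=m$ and*
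$$\Big\|\sum_{j=1}^Ja_j\delta(Y_j)-mq\Big\|_{\mathcal P}\le\eta.$$

*Proof.* In this proof, exponents denoted by $C$ depend only on $\mu$, and not on $C_2$.

**Representable Points:** Call $y\in\Omega$ *representable* if
$$\Big\|\delta(y)-\sum_j\sigma_j\delta(Y_j)\Big\|_{\mathcal P}\le\eta^2\quad\text{for some }\sigma\in\{-1,0,1\}^J.$$
Testing against $P=1$ shows that then $\sum_j\sigma_j=1$.

Among any $J+1$ point masses, choose a maximal subfamily whose subset sums are pairwise more than $\eta^2$ apart. If it has $j_0$ members, comparing volumes in the dual of $\mathcal P$ gives
$$2^{j_0}\le(1+2j_0/\eta^2)^{\dim\mathcal P},$$
so $j_0\le R^C$. Adding any other point mass creates two subset sums within $\eta^2$ of each other, exactly one of which contains the new mass. Thus all but $R^C$ of the $J+1$ points are representable in terms of the others.

By exchangeability, an independent uniform point fails to be representable with probability at most $R^C/(J+1)$. By Markov's inequality, with probability at least $3/4$,
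$$\mathrm{vol}\{y\in\Omega:y\text{ is not representable}\}\le R^C/J.\tag{19}$$

**Correcting a Residual:** Assume (19). We claim that any $\xi$ with total mass zero and $\|\xi\|_{\mathcal P}\le J$ can be reduced to norm at most $\eta$ by adding $\sum_jn_j\delta(Y_j)$, where the $n_j$ are integers with
$$\sum_jn_j=0,\qquad |n_j|\le T:=R^CJ.$$

Let $P_\xi\in\mathcal P$ represent $\xi$ in the inner product of $L^2(\Omega,dx)$, and put $|\xi|_2=\|P_\xi\|_{L^2}$. By (15), the norms $|\xi|_2$ and $\|\xi\|_{\mathcal P}$ agree up to factors $R^C$. Since $\int_\Omega P_\xi=0$, the polynomial $P_\xi$ vanishes somewhere in $\Omega$. As $\Omega$ is star-shaped with radius at most $CR$,
$$\Gamma:=\max_\Omega\|\nabla P_\xi\|\ge R^{-C}|\xi|_2.$$
Let $\theta$ be the direction of a maximal gradient. Applying (15) to $\partial_\theta P_\xi$ gives a ball $B\subset\Omega$ of radius $R^{-11}/4$ on which $\partial_\theta P_\xi\ge\Gamma/2$.

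Let $0<t\le R^{-11}/8$. If $C_2$ is large enough, (19) provides a point $y$ in the concentric ball of half the radius such that both $y$ and $y-t\theta$ are representable. Expanding the square and using (15),
$$|\xi+\delta(y-t\theta)-\delta(y)|_2^2\le|\xi|_2^2-t\Gamma+R^Ct^2.$$
Take $t=R^{-C'}\min(|\xi|_2,1)$, with $C'$ a sufficiently large constant. Then $|\xi|_2$ decreases by at least $R^{-C}\min(|\xi|_2,1)$.

Replacing the two point masses by their representations costs at most $R^C\eta^2$. While $\|\xi\|_{\mathcal P}>\eta$, this is less than half the decrease. The replacement preserves total mass and changes each $n_j$ by at most 2. Repeating the step reduces $|\xi|_2$ to 1 within $R^CJ$ steps, and then geometrically until $\|\xi\|_{\mathcal P}\le\eta$ within a further $R^C$ steps. This proves the claim.

**Positive Real Weights:** Let $\varrho=R^{-C_3}$, where $C_3$ is a large constant chosen before $C_2$. Consider a grid of side $\varrho/(2\sqrt d)$. If $C_2$ is large enough, a union bound shows that, with probability at least $3/4$, every grid cube contained in $\Omega$ contains some $Y_j$. Then, for every $x\in\Omega$, some $Y_j\in B_x$ lies within $\varrho$ of $x$.

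On this event, let $P\in\mathcal P$ be nonnegative at every $Y_j$. By (15), and because $q$ varies by at most a constant factor on $B_x$, its negative part satisfies
$$P^-(x)q(x)\le\varrho R^C\int_\Omega|P|q.$$
For large $C_3$, integration gives $\int P^-q\le\frac14\int|P|q$. Using (15) again, together with $q\ge e^{-u}/2$,
$$m\int Pq\ge\frac m2\int|P|q\ge e^{\sqrt R}R^{-C}\sup_\Omega|P|\ge(T+1)\sum_jP(Y_j).$$
By Farkas' lemma, $mq-(T+1)\sum_j\delta(Y_j)$ agrees on $\mathcal P$ with a nonnegative combination of the $\delta(Y_j)$. Hence $mq$ agrees on $\mathcal P$ with $\sum_jw_j\delta(Y_j)$, for real weights $w_j\ge T+1$ summing to $m$.

**Integer Weights:** Both events above hold with probability at least $1/2$. Round each $w_j$ up or down so that the sum remains $m$. The resulting error has mass zero and norm at most $J$, so it can be corrected as in the second step. No weight moves by more than $T+1$ in total, and therefore all remain nonnegative. $\square$

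**Overall Bound:** Put $u=\log N-(\log N)^{1/4}$, with $N=\min(m,n)$ for Theorem 2 and $N=m$ for Theorem 3. Then $m\ge e^{u+\sqrt R}$. Let $q$ be given by Lemma 4.

Suppose the candidates include $J'=\lceil R^4\rceil J$ independent uniform points of $\Omega$. Split them into groups of size $J$. With probability at least $1-2^{-R^4}$, the conclusion of Lemma 5 holds for some group. For $\nu=m^{-1}\sum_ja_j\delta(Y_j)$, polynomial approximation gives
$$\Big|\int f\,d\nu-\int_\Omega fq\Big|\le CR\eta\qquad(\|f\|_*\le1).$$
By (14), Lemma 4 and (2),
$$e_{m,n}\le D(\nu)\le R^CE=r(N)\exp\big\{3\epsilon G(\log N)+o(\sqrt{\log N})\big\}.\tag{20}$$
In Theorem 3 the required uniform points are available directly, since $J'\le(\log m)^{C_0}$ for a suitable $C_0$.

For Theorem 2, put $\tau=\lceil(\log N)^2\rceil$ and $n'=\lfloor(N-1)/\tau\rfloor$. The law of $(x_{1+\tau},\dots,x_{1+n'\tau})$ is within $Cn'\rho^\tau$ of $\mu^{\otimes n'}$ in total variation. To see this, replace the successive $\tau$-step transitions by draws from $\mu$. The first replacement costs at most $V(x_1)\rho^\tau$, and each later one at most $\rho^\tau\int V\,d\mu$. For independent candidates there is no error.

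Since $p\ge e^{-u}$ on $\Omega$, the target is a mixture in which the uniform distribution on $\Omega$ has weight $e^{-u}\mathrm{vol}(\Omega)$. Among $n'$ independent draws, the number from this component is binomial with mean at least $e^{\sqrt R}R^{-C}$. By Chernoff's bound, it is at least $J'$ except with probability at most $e^{-R^4}$.

In both theorems, therefore, (20) fails with probability at most $e^{-c(\log N)^2}$. We always have $e_{m,n}\le D(\delta(x_1))\le C(1+\|x_1\|)$. By the Cauchy–Schwarz inequality, the failure event contributes $o(r(N)^2)$ to $\mathbb E[e_{m,n}^2]$. Since $G(\log N)\le C\sqrt{\log N}$ and $\epsilon$ is arbitrary, both theorems follow. $\square$
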